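\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ci}{\perp}
\newcommand{\nci}{\not\perp}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\sm}{\setminus}

\begin{document}

\title[]{Learning Inclusion Optimal AMP Chain Graphs without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to learn an Andersson-Madigan-Perlman (AMP) chain graph from a probability distribution that need not be faithful to any. We present a constraint based algorithm that returns an inclusion optimal AMP chain graph for every distribution with the intersection and composition properties. It performs at most $2^{\Delta+1}n^2$ independence tests, where $n$ is the number of variables and $\Delta$ is the size of the largest Markov boundary.

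We also prove that the algorithm runs in time $2^{O(\Delta^4)}n^{O(1)}$ whenever the distribution is faithful to a marginal model of an AMP chain graph, however many nodes are hidden. This covers the faithful case, as well as directed acyclic graphs with latent and selection variables. Both results hold although Meek's conjecture fails for AMP chain graphs.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is structure learning for chain graphs (CGs) in the AMP interpretation \citep{AMP}. \citet[Theorem 1]{Pena14} proved that a PC-like algorithm recovers an AMP CG, up to Markov equivalence, from any distribution that is faithful to it. He also showed that Meek's conjecture does not extend to AMP CGs, and asked whether a constraint based algorithm can nevertheless be correct and efficient when faithfulness is weakened to the composition property. The question matters because hiding variables can destroy faithfulness, whereas it preserves composition.

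Without faithfulness, the usual goal is an \emph{inclusion optimal} CG. This is a CG that represents only true independencies, and such that no CG represents a strictly larger set of true independencies. Algorithms with this guarantee under composition exist for directed acyclic graphs (DAGs) \citep{CM,NKP} and for Lauritzen-Wermuth-Frydenberg CGs \citep{PSN}. All of them rest on Meek's conjecture. For AMP CGs, the later constraint based algorithms of \citet{PG} and \citet{JVJ} still assume faithfulness, and the polynomial time algorithm of \citet{WB} assumes conditions on the residual covariances. The exact method of \citet{Pena16} is a global search with no polynomial bound. The closest work to ours is \citet{Pena15}. He considers DAGs under marginalization and conditioning, constructs the minimal AMP CG for a \emph{given} ordered partition of the nodes, and leaves inclusion optimality open.

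In Section \ref{sec:alg}, we present an algorithm with the following guarantees. Here, $\Delta$ is the maximum degree of the concentration graph of the distribution $p$, i.e. the size of its largest Markov boundary.
\begin{itemize}
\item If $p$ satisfies intersection and composition, then the output is inclusion optimal (Theorem \ref{th:correct}) and at most $2^{\Delta+1}n^2$ tests are performed (Theorem \ref{th:fast}).
\item If $p$ is faithful to a marginal model of an AMP CG, then the whole computation takes time $2^{O(\Delta^4)}n^{O(1)}$ (Theorem \ref{th:fast}).
\end{itemize}
When $p$ is faithful to a CG, every inclusion optimal CG is equivalent to it, so we recover the guarantee of \citet{Pena14}. Moreover, $\Delta\le d^3$ as soon as $p$ is Markovian with respect to a CG of maximum degree $d$. Under intersection, we thus answer his question positively if efficiency is measured in tests. If it is measured in time, we answer it for all marginal models, but not for all distributions.

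The algorithm takes the set of variables apart in blocks and then puts the blocks back one by one. The main work lies in choosing the blocks so that, each time one is put back, every possible improvement is confined to a small part of the graph. This locality takes the place of Meek's conjecture. Learning by recursive removal of variables has been used for DAGs under faithfulness by \citet{MAGK}, and starting from the concentration graph has been used for AMP CGs by \citet{JVJ}. We also use the orientation rules of \citet{Pena14} as a subroutine.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and states the results that we rely on. Throughout, $p$ is a distribution over a set $V$ of $n$ variables, and nodes are identified with singletons. Every distribution satisfies symmetry, decomposition, weak union and contraction. We assume that $p$ also satisfies
\begin{itemize}
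\item intersection: $X\ci_p Y|Z\cup W$ and $X\ci_p W|Z\cup Y$ imply $X\ci_p Y\cup W|Z$, and
\item composition: $X\ci_p Y|Z$ and $X\ci_p W|Z$ imply $X\ci_p Y\cup W|Z$.
\end{itemize}
Every regular Gaussian distribution does.

A CG $G$ is a simple graph with undirected edges and arrows, and with no semidirected cycle. Its \emph{components} are the connected components of its undirected edges, and $co_G(v)$ is the one containing $v$. We fix an order of the components such that all arrows point from earlier to later ones. We write $pa_G(v)$ for the parents of $v$, $ne_G(v)$ for its neighbors along undirected edges, and $ne_G[v]=v\cup ne_G(v)$. The set $fa_G(X)$ consists of $X$ and the parents of its nodes. A descendant of $v$ is a node reachable from $v$ along undirected edges and forward arrows. By contrast, $an_G(X)$ consists of $X$ and the nodes from which $X$ is reachable along forward arrows only. We call $X$ \emph{ancestral} if $X=an_G(X)$. The subgraph induced by $X$ is $G_X$. A \emph{triplex} is a pair $(\{a,c\},b)$ whose nodes induce $a\ra b\la c$, $a\ra b-c$ or $a-b\la c$. Two CGs are \emph{triplex equivalent} if their adjacencies and triplexes coincide.

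An occurrence of a node $b$ inside a route is head-no-tail if it has the form $a\ra b\la c$, $a\ra b-c$ or $a-b\la c$. The route is $Z$-open if its head-no-tail occurrences are in $Z$ and its other inner occurrences are not. We write $X\ci_G Y|Z$ if no $Z$-open route joins $X$ and $Y$, and $I(G)$ for the set of these separations. The \emph{augmented graph} $G^a$ is the undirected graph in which distinct nodes $x$ and $y$ are adjacent when $x\in fa_G(v)$ and $y\in fa_G(w)$ for some $v$ and some $w\in ne_G[v]$. Let $G[W]$ be $G$ without the arrows into nodes outside $an_G(W)$.

A CG over $S\subseteq V$ is a \emph{map} if all its separations hold in $p$. A map $G$ is \emph{inclusion optimal} if no map $F$ over $S$ has $I(G)\subsetneq I(F)$. We use the following known results.
\begin{itemize}
\item[P1:] $X\ci_G Y|Z$ if and only if $Z$ separates $X$ from $Y$ in the graph $G[X\cup Y\cup Z]^a$ \citep[Remark 3.1 and Theorem 4.1]{LPM}.
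\item[P2:] Some regular Gaussian distribution is faithful to $G$, and $I(F)=I(G)$ if and only if $F$ and $G$ are triplex equivalent (\citealp[Theorem 6.1]{LPM}; \citealp[Theorem 5]{AMP}).
\item[P3:] $G$ is a map if and only if every node $v$ is independent in $p$ of $co_G(v)\sm ne_G[v]$ given $fa_G(ne_G[v])\sm v$, and of its other non-descendants given $pa_G(v)$ \citep[Lemma 1]{Pena14}.
\item[P4:] Given the adjacencies and triplexes of a CG, lines 9--10 of the algorithm in \citet[Table 1 and Theorem 1]{Pena14} construct a triplex equivalent CG. This takes polynomial time.\footnote{Only his rule R3 needs comment. It blocks the end at $a$ of an edge between $a$ and $b$ when a path from $a$ to $b$, with every edge blocked at its start, closes a chordless cycle. Dropping the word chordless turns this into a reachability test and does not change the result. To see it, take a shortest path to which the relaxed rule applies after the original rules are exhausted. As the output has no semidirected cycle, the path lies in one component, so each chord has two blocks or none. Either kind of chord yields a shorter such path. Hence there is no chord and R3 applies, a contradiction.}
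\end{itemize}

We draw three consequences. First, if $I(G)\subsetneq I(F)$ then $F$ has fewer edges than $G$. Indeed, two nodes are non-adjacent exactly when some set separates them, so every adjacency of $F$ is in $G$. For non-adjacent $a$ and $c$ that are both adjacent to $b$, a separator of $a$ and $c$ omits $b$ exactly when $(\{a,c\},b)$ is a triplex. So equal adjacencies would give equal triplexes, against P2.

Second, let $Y$ be ancestral in $G$. The \emph{projection} $G^Y$ is $G_Y$ with $v-w$ added whenever $G$ joins $v$ and $w$ by an undirected path with inner nodes outside $Y$. It is a CG whose components are the non-empty intersections of $Y$ with those of $G$, and $I(G^Y)$ consists of the separations of $G$ within $Y$. This follows from P1. For $W\subseteq Y$, no arrow of $G[W]$ touches a node outside $Y$. So two nodes are adjacent in $G^Y[W]^a$ exactly when $G[W]^a$ joins them by a path with inner nodes outside $Y$.

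Third, write $N(v)$ for the nodes adjacent to $v$ in an undirected graph, and $N[v]=v\cup N(v)$. A node $u\ne v$ \emph{dominates} $v$ if $N[v]\subseteq N[u]$, and $v$ is \emph{simplicial} if $N(v)$ is complete. The definition of $G^a$ gives:
\begin{itemize}
\item[P5:] If $t$ has no child in $G$, then $N[t]=fa_G(ne_G[t])$ in $G^a$, and every parent of $t$ dominates $t$ in $G^a$. If moreover $ne_G(t)$ is complete in $G$, then $t$ is simplicial in $G^a$.
\end{itemize}

The \emph{concentration graph} $U_S$ of $S\subseteq V$ has the edge $x-y$ when $x\nci_p y|S\sm\{x,y\}$. It is a map, by intersection. We write $N_S$ for neighborhoods in $U_S$, with $N_S[X]=\bigcup_{v\in X}N_S[v]$ and $N_S(X)=N_S[X]\sm X$. The \emph{pieces} of $X\subseteq S$ are the connected components of the subgraph that $X$ induces in $U_S$. Every map $G$ over $S$ has $U_S\subseteq G^a$ by P1. We call $G$ \emph{tight} if it is a map and $G^a=U_S$. If $G$ is tight, then so is every map $F$ with $I(G)\subseteq I(F)$.

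Finally, $D\subseteq S$ is \emph{eliminable} in $S$ if its nodes can be deleted from $U_S$ one at a time, each being simplicial when it is deleted. A simplicial node can be bypassed on any path. Therefore:
\begin{itemize}
\item[P6:] If a path of $U_S$ has its ends outside an eliminable set and its inner nodes inside it, then its ends are adjacent.
\end{itemize}
In particular, $U_{S\sm D}\subseteq U_S-D$ for eliminable $D$. The pieces of an eliminable set are eliminable. A simplicial node stays simplicial when others are deleted, so unions of eliminable sets are eliminable, and every set has a largest eliminable subset, which can be found greedily. An eliminable set induces a chordal graph, and a chordal graph can be reduced to any prescribed node by deleting simplicial nodes \citep{Dirac}.

\section{Algorithm for Learning Inclusion Optimal AMP CGs}\label{sec:alg}

In this section, we describe and analyze the algorithm in Table \ref{tab:alg}. Its first phase (lines 1--2) performs all the tests. The second phase (lines 3--5) removes blocks of nodes by means of the reductions in Table \ref{tab:red}. The third phase (lines 6--9) puts them back in reverse order. A block is either detached or eliminated, and we define the two kinds in turn.

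\begin{definition}
Let $\emptyset\ne C\subseteq S$ and $A=S\sm C$. For $c\in C$, let
\[
P_c=\{a\in A: c\nci_p a|A\sm a\}.
\]
By intersection, this is the smallest $P\subseteq A$ with $c\ci_p A\sm P|P$. We call $C$ \emph{detachable} in $S$ if, for all $c\in C$, every node of $P_c$ dominates $c$ in $U_S$. An \emph{atom} of $S$ is a minimal detachable set. We call $C$ \emph{inert} if $v\ci_p w|Z$ implies $v\ci_p w|Z\sm C$ for all distinct $v,w\in A$ and all $Z\subseteq N_S(v)\sm w$.
\end{definition}

A single node is detachable exactly when it is simplicial. Inertness is a local form of the downward stability studied by \citet{Sadeghi}.

\begin{definition}
An eliminable set $D$ \emph{loses} the edges of $U_S-D$ that are not in $U_{S\sm D}$. It is \emph{quiet} if no eliminable subset of it loses an edge. It is \emph{critical} if it loses an edge but no proper eliminable subset does. A quiet or critical set $D$ is \emph{tame} if the following holds for every eliminable $E\subsetneq D$ and every $t\in D\sm E$. If $t$ is not simplicial in $U_S-E$, then $N_S(t)\sm E$ contains two non-adjacent nodes, neither of which is independent of $t$ given any set of other nodes of $N_S(t)\sm E$.
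\end{definition}

Let $X$ be a block removed from $S$, and let $H$ be a CG over $S\sm X$. We extend $H$ to a CG $H\oplus X$ over $S$ as follows. If $X$ was detached, we add the edges of $U_S$ within $X$ as undirected edges and give each $c\in X$ the parents $P_c$. If $X$ was eliminated, in the order $t_1,\ldots,t_r$, we give $t_i$ the parents $N_S(t_i)\sm\{t_1,\ldots,t_{i-1}\}$.

A tight CG $F$ is a \emph{variant} of a tight CG $G$ over $S$ if there is a node $x$ with this property: every adjacency or triplex that is in only one of $F$ and $G$ has all its nodes within distance three of $x$ in $U_S$. Lastly, for $t\in S$ and $P\subseteq N_S(t)$, let
\[
K_S(t,P)=t\cup\{w\in S\sm(P\cup t): t\nci_p w|P\}.
\]

\begin{table}[t]
\caption{Algorithm for learning inclusion optimal AMP CGs.}\label{tab:alg}
\centering\small
\begin{tabular}{rp{11.3cm}}
\hline
& Input: A distribution $p$ that satisfies intersection and composition.\\
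& Output: An inclusion optimal CG $H$ over $V$.\\[1mm]
1 & Compute $U_V$\\
2 & Test $v\ci_p w|Z$ for all distinct $v,w\in V$ and all $Z\subseteq N_V(v)\sm w$\\
3 & Set $S=V$\\
4 & While $S\ne\emptyset$ and some reduction in Table \ref{tab:red} applies to $S$\\
5 & \quad Apply one, and record the blocks that it removes from $S$\\
6 & Let $H$ be a tight CG over $S$ with the fewest edges\\
7 & For each recorded block $X$, from the last removed to the first\\
8 & \quad Set $G=H\oplus X$\\
9 & \quad Let $H$ have the fewest edges among the variants $F$ of $G$ with $I(G)\subseteq I(F)$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\caption{Reductions (a)--(c) in the algorithm.}\label{tab:red}
\centering\small
\begin{tabular}{rp{11.3cm}}
\hline
(a) & If $D$ is tame, and it is either critical or a connected component of $U_S$, then eliminate $D$.\\[1mm]
(b) & Let $D'$ be the largest eliminable subset of some $K_S(t,P)$. If $D'$ is quiet and tame and $S\sm D'$ has an atom $T$ with $|T|\ge2$, then eliminate the pieces of $D'$ that are adjacent to $T$, each as a block of its own, and then detach $T$.\\[1mm]
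(c) & If $C$ is connected in $U_S$, detachable and inert, and $C\subseteq N_S(x)$ for some $x$, then detach $C$.\\
\hline
\end{tabular}
\end{table}

\subsection{Correctness of the Algorithm}

We prove here that the output is inclusion optimal. The first two lemmas show that all the graphs built are tight. The first one is essentially the construction of \citet[Theorem 3]{Pena15}.

\begin{lemma}\label{lem:block}
Let $H$ be a map over $A$. Add to it a set $C$ of new nodes, undirected edges within $C$, and arrows from $A$ to $C$. Suppose that $c\ci_p A\sm pa(c)|pa(c)$ for all $c\in C$, and that $c\ci_p c'|(A\cup C)\sm\{c,c'\}$ for all non-adjacent $c,c'\in C$. Then, the result is a map.
\end{lemma}

\begin{proof}
We check P3. Let $c\in C$ and $P=fa(ne[c])\cap A$. Weak union and composition give $ne[c]\ci_p A\sm P|P$, and so $c\ci_p A\sm P|P\cup ne(c)$. Intersection gives $c\ci_p C\sm ne[c]|A\cup ne(c)$. Contraction now yields the first condition for $c$. Intersection also gives $co(c)\ci_p C\sm co(c)|A$, which yields the second one by decomposition and contraction.

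For $a\in A$, only the second condition changes. Let $X$ and $C'$ be the non-descendants of $a$ in $A\sm a$ and in $C$, respectively. The parents of $C'$ lie in $X$, so $a\ci_p C'|X$ by weak union and composition. Contraction with $a\ci_p X\sm pa(a)|pa(a)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $X$ be a detachable set that is detached from $S$, or a quiet or critical set that is eliminated from $S$. Then, $U_{S\sm X}\subseteq U_S$, and $H\oplus X$ is tight whenever $H$ is. Moreover, atoms are connected in $U_S$.
\end{lemma}

\begin{proof}
Eliminating a quiet or critical set amounts to detaching simplicial nodes one at a time. So assume that $X$ is detached, and let $A=S\sm X$.

Let $a,b\in A$ be non-adjacent in $U_S$, and $R=A\sm\{a,b\}$. Let $X_a=\{c\in X:a\in P_c\}$, define $X_b$ likewise, and let $X_0$ be the rest of $X$. Since $a$ dominates the nodes of $X_a$ and $b$ those of $X_b$, the sets $a\cup X_a$ and $b\cup X_b$ are disjoint and non-adjacent in $U_S$. Hence $a\ci_p b|R\cup X_0$. Weak union and composition give $a\ci_p X_0|R$. So $a\ci_p b|R$ by contraction, which proves that $U_A\subseteq U_S$.

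The graph $H\oplus X$ is a map by Lemma \ref{lem:block}. If $c,c'\in X$ are equal or adjacent, then $\{c,c'\}\cup P_c\cup P_{c'}$ is complete in $U_S$ by domination. Hence $(H\oplus X)^a\subseteq U_S$, and $H\oplus X$ is tight.

Finally, a piece $X'$ of $X$ satisfies $X'\ci_p X\sm X'|A$. So it is detachable by contraction.
\end{proof}

We must check that the set $T$ in reduction (b) is an atom at the moment it is detached. Let $D$ be the union of the pieces eliminated, and $A=S\sm(D'\cup T)$. No node of $D'\sm D$ is adjacent to $T$, so the nodes of $T$ have the same dominators in $U_{S\sm D}$ and $U_{S\sm D'}$, and $T\ci_p D'\sm D|A$. By contraction, $T$ is detachable in $S\sm D$. By decomposition, a subset of $T$ that is detachable in $S\sm D$ is detachable in $S\sm D'$. Thus, $T$ is an atom of $S\sm D$.

The next three lemmas serve to show that no improvement of $H\oplus X$ can have an arrow leaving a block $X$ removed by (a) or (b). We often use the following fact, which follows from P1 and P6: If $F$ is tight over $S$, $E$ is eliminable and loses no edge, and $S\sm E$ is ancestral in $F$, then $F^{S\sm E}$ is tight.

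\begin{lemma}\label{lem:elim}
Let $D$ be tame in $S$, let $F$ be tight over $S$, and let $Y=an_F(S\sm D)$. Then, $S\sm Y$ is eliminable in an order that runs through the components of $F$ from the last to the first.
\end{lemma}

\begin{proof}
Assume that $Y\ne S$, and let $L$ be the last component that meets $S\sm Y$. No node of $L\sm Y$ has a child, because the child would lie in $Y$. Fix an elimination order of $D$, and let $t$ be the first node of $L\sm Y$ in it. We show that $t$ is simplicial in $U_S$.

Suppose that some $m\in ne_F(t)$ is eliminated before $t$. Then $m\in Y\cap D$, so a path of arrows leads from $m$ to $S\sm D$. Let $s$ be the first node on this path that is not eliminated before $t$. It lies in a component later than $L$, and it is adjacent to $t$ in $U_S$ by P6. This contradicts P5. So all of $ne_F(t)$ is still present when $t$ is eliminated and, thus, $ne_F(t)$ is complete in $U_S$.

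Suppose now that $t$ is not simplicial, and let $k$ and $k'$ be the two nodes provided by tameness. By P5, a node of $N_S(t)$ that is not adjacent to $t$ in $F$ lies in an earlier component, so it is independent of $t$ given $pa_F(t)$. Hence, $k$ and $k'$ are adjacent to $t$ in $F$. Neither dominates $t$, so neither is a parent. Then both are in $ne_F(t)$, which contradicts its completeness.

If $S\sm t\ne Y$, then $t$ is a proper subset of $D$ and loses no edge. So $F^{S\sm t}$ is tight and $D\sm t$ is tame in $S\sm t$, and we repeat the argument.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $D$ be critical in $S$ and lose the edge $x-y$, and let $A=S\sm D$. Then, every piece of $D$ is adjacent to $x$, and $N_S(D)\subseteq N_S[x]$. If $D$ is tame, then $A$ is ancestral in every tight $F$ over $S$ with $x\ci_F y|A\sm\{x,y\}$.
\end{lemma}

\begin{proof}
If a piece $D_0$ is not adjacent to $x$, then $x\ci_p D_0|A\sm x$ because $U_{A\cup D_0}\subseteq U_S$. Together with $x\ci_p y|A\sm\{x,y\}$, contraction and weak union show that $D\sm D_0$ loses $x-y$. This contradicts that $D$ is critical. The inclusion now follows from P6.

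Let $Y=an_F(A)$. Since $F[Y]=F[A]$, P1 gives $x\ci_F y|Y\sm\{x,y\}$. By Lemma \ref{lem:elim}, $S\sm Y$ is then an eliminable subset of $D$ that loses an edge. So it equals $D$.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $D$ be quiet and tame in $S$, and possibly empty. Let $T$ be an atom of $S^*=S\sm D$ such that $|T|\ge2$ and every piece of $D$ is adjacent to $T$. Let $A=S^*\sm T$, and let $F$ be tight over $S$ with $t\ci_F A\sm P_t|P_t$ for all $t\in T$. Then, $S^*$ is ancestral in $F$. If $D=\emptyset$, then $T$ lies in one component of $F$, it has no children, and every neighbor of $T$ outside $T$ is a neighbor of all its nodes.
\end{lemma}

\begin{proof}
Let $Y=an_F(S^*)$ and $D_0=Y\sm S^*$. By Lemma \ref{lem:elim}, $S\sm Y$ is eliminable, so $F^Y$ is tight. If $D_0\ne\emptyset$, then a path of $U_S$ leads from $T$ to $D_0$ through $D$, and P6 makes its first node in $D_0$ adjacent to $T$. So, to prove that $D_0=\emptyset$, it suffices to show that no node of $D_0$ is adjacent to $T$.

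From now on we write $F$ for $F^Y$, and adjacency refers to $U_Y=F^a$. Note that $D_0$ is eliminable in $Y$ and $U_{S^*}=U_Y-D_0$. Since $T$ is an atom with $|T|\ge 2$, none of its nodes is simplicial in $U_{S^*}$. Let $L$ be the last component that meets $N_Y[T]$. We make four observations.
\begin{enumerate}
\item A node adjacent to two non-adjacent nodes of $S^*$ is not in $D_0$, because it never becomes simplicial.
\item If an $(A\sm a)$-open route joins $t\in T$ and $a\in A$, then $a\in P_t$. So $a$ dominates $t$ in $U_{S^*}$.
\item No node of $L\cap D_0$ is adjacent to $T$. Otherwise, follow a path of arrows from it to its first node in $S^*$. That node is later than $L$, and it is in $N_Y[T]$ by P6.
\item If $t\in T\sm L$ is adjacent to $w\in L$, then $t$ has a child in $ne_F[w]$, and so $fa_F(w)\subseteq N_Y[t]$. Indeed, $t\in fa_F(v)$ and $w\in fa_F(v')$ for some $v\in ne_F[v']$. As $v'\in N_Y[t]$, it is not later than $L$. Hence $v'=w$, $v\in L$ and $t\ra v$.
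\end{enumerate}

\begin{description}
\item[Case 1] $L\cap T=\emptyset$. By (4), some $t\in T$ has a child $w\in L$, and $w\in A$ by (3). If $t'\in T$ is adjacent to $w$, then (3) and (4) give a route $t'\ra w$ or $t'\ra v-w$ with $v\in A$. So $w$ dominates $t'$ in $U_{S^*}$ by (2). As $T$ is connected, it follows that $w$ is adjacent to all of $T$. By (4), every $t'\in T$ is equal or adjacent to $t$. It also has a child in $L$, so it can play the role of $t$. Thus, $T$ is complete. But $U_{S^*}=(U_A\oplus T)^a$ by Lemma \ref{lem:tight}, so the nodes of $T$ are simplicial in $U_{S^*}$ by P5. This is a contradiction.

\item[Case 2] $L\cap T\ne\emptyset$. The nodes of $L\cap T$ have no children, by the choice of $L$. Let $T_0$ be a connected component of $F_{L\cap T}$, and let $M$ be the set of neighbors of $T_0$ in $F$ that are outside $T_0$. By (3), $M\subseteq A$.

We claim that every $r\in fa_F(M)\cap S^*$ dominates every $t\in T_0$ in $U_{S^*}$. If $r\in A$, apply (2) to a route $r-\cdots-t$ or $r\ra m-\cdots-t$, where $m\in M$ and the dots lie in $T_0$. In particular, every node of $M$ is adjacent to every node of $T_0$, and they are neighbors in $F$ by P5. If $r\in T$, then $r\ra m$ for some $m\in M$. By P5, it suffices to show that $fa_F(v)\subseteq N_Y[r]$ for all $v\in T_0\cup M$. This is clear for $v\in T_0\cup m$, since then $v\in ne_F[m]$. For $v\in M\sm m$, the route $r\ra m-t-v$ and (2) show that $r$ is adjacent to $v$, and (4) applies. The claim is proven.

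Let $t\in T_0$. It is adjacent to two non-adjacent nodes $x,x'\in S^*$. By P5, $x\in fa_F(v)$ and $x'\in fa_F(v')$ with $v,v'\in ne_F[t]$. Neither $x$ nor $x'$ dominates $t$ in $U_{S^*}$, so $v,v'\in T_0$ by the claim. Since $x$ and $x'$ are not adjacent, $v'\notin ne_F[v]$, and so $v$ and $v'$ are not adjacent by P5. Now, the parents of $M$ are adjacent to $v$ and $v'$, and the parents of $t$ are adjacent to $x$ and $x'$. By (1), the set $Z_t=pa_F(t)\cup fa_F(M)$ lies in $S^*$. All its nodes dominate $t$ in $U_{S^*}$.

In the projection of $F$ on $(Y\sm T_0)\cup t$, the node $t$ has no children and its neighbors are $M$. So $t\ci_p S^*\sm(T_0\cup Z_t)|Z_t$ by P1 and P5. Therefore, $T_0$ is detachable in $S^*$, and $T_0=T$. Then, $N_Y[T]=fa_F(T\cup M)\subseteq S^*$, as required. The assertions for $D=\emptyset$ have been proven along the way.\qedhere
\end{description}
\end{proof}

The next lemma confines the edges that can be saved within an eliminated block to the vicinity of its boundary.

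\begin{lemma}\label{lem:missing}
Let $D$ be tame in $S$, and let $S\sm D$ be ancestral in a tight CG $F$ over $S$. If $u,q\in D$ are adjacent in $U_S$ but not in $F$, then $u$ or $q$ is adjacent in $U_S$ to a node outside $D$.
\end{lemma}

\begin{proof}
Eliminate $D$ in the order of Lemma \ref{lem:elim}, projecting $F$ after each step. No step adds an edge between two nodes of $D$. Indeed, they would be neighbors of the simplicial node being deleted, hence adjacent in $U_S$. They would also lie in the last component that meets the rest of $D$, hence have no children. So they would already be neighbors, by P5.

Say that $q$ is eliminated before $u$, and let $F'$ be the tight projection just before that step. Then, $q$ has no children in $F'$ and is not adjacent to $u$ in $F'$. By P5, $F'$ contains $u\ra w-q$ for some $w$. If $w\notin D$, we are done. Otherwise, let $Q$ be the set of nodes reachable from $q$ along undirected edges of $F'$ within $D$. These nodes have no children in $F'$, and all of them are eliminated before $u$. If $Q$ has a neighbor outside $D$, then $u$ is adjacent to it in $U_S$ by P6, and we are done again.

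Otherwise, $Q$ is a component of $F'$. By P5, $F'_Q$ is an induced subgraph of $U_S$, and so it is chordal. Reduce it to $q$ by deleting simplicial nodes of it. By P5, each of them is simplicial in the current augmented graph. The set deleted so far is thus always an eliminable proper subset of $D$, and the projections stay tight. In the last one, $q$ has no neighbors or children and $u$ is not its parent. So $u-q$ is not in its augmented graph, although no edge has been lost. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:inert}
If $C$ is inert in $S$ and $F$ is tight over $S$, then $F_{S\sm C}$ is a map.
\end{lemma}

\begin{proof}
Let $L_1,L_2,\ldots$ be the components of $F$ in order, and let $v\in L_i\sm C$. By P1, $v$ is independent of each other node of $L_1\cup\dots\cup L_{i-1}$ given $pa_F(v)$, and of each other node of $L_1\cup\dots\cup L_i$ given $fa_F(ne_F[v])\sm v$. Both conditioning sets lie in $N_S(v)$. By inertness, these independencies persist when $C$ is deleted from all the sets involved. Composition and weak union then give the hypotheses of Lemma \ref{lem:block} for adding $L_i\sm C$. The result follows by induction on $i$.
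\end{proof}

We can now prove the locality property that replaces Meek's conjecture.

\begin{lemma}\label{lem:local}
Suppose that $H$ is tight and inclusion optimal when line 8 is executed. Then, every map $F$ over the nodes of $G=H\oplus X$ with $I(G)\subseteq I(F)$ is a variant of $G$.
\end{lemma}

\begin{proof}
Let $S$ be the node set of $G$, and $A=S\sm X$. By Lemma \ref{lem:tight}, $G$ and $F$ are tight. Moreover, $I(F)$ contains the separations of $H$ and of all the graphs built before it.

If $X$ was removed by (c), let $F'=F_A$. It is a map by Lemma \ref{lem:inert}, and $I(H)\subseteq I(F')$ because the routes of $F'$ are routes of $F$. In all the other cases, $A$ is ancestral in $F$. This follows from Lemma \ref{lem:critical} if $X$ is critical, and it is trivial if $X$ is a connected component of $U_S$. If $X$ was removed by (b), it follows from Lemma \ref{lem:atom}, applied to the union of the pieces eliminated by that reduction that are still in $S$. In these cases, let $F'=F^A$, which is again a map with $I(H)\subseteq I(F')$. As $H$ is inclusion optimal, $F'$ is triplex equivalent to $H$ in every case.

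Call an adjacency or triplex a \emph{discrepancy} if it is in only one of $F$ and $G$. Its nodes form a complete set in $U_S$. So it suffices to find $x$ such that every discrepancy has a node within distance two of $x$. Since $F'$ and $F_A$ differ only by edges within $N_S(X)$, every discrepancy meets $N_S[X]$.

\begin{description}
\item[Case 1] $X$ was detached by (c). Take $x$ with $X\subseteq N_S(x)$.

\item[Case 2] $X$ was detached by (b). If $X$ has a neighbor $x\notin X$ in $F$, then $X\subseteq N_S(x)$ by Lemma \ref{lem:atom}, and this $x$ works. Otherwise, $X$ is a component of $F$ without children, and $F'=F_A$. Also, $F_X=G_X$ by P5. For $c\in X$, we have $P_c\subseteq pa_F(c)$ because $F$ is a map, and $pa_F(c)\subseteq P_c$ because $I(G)\subseteq I(F)$. So there is no discrepancy.

\item[Case 3] $X$ was eliminated. Then, $G$ has all the adjacencies of $U_S$ that meet $X$. So a discrepancy within $X$ contains two nodes that are not adjacent in $F$. By Lemma \ref{lem:missing}, one of them is adjacent to $N_S(X)$. Every other discrepancy meets $N_S(X)$. If $N_S(X)=\emptyset$, there is thus no discrepancy. Otherwise, take $x$ with $N_S(X)\subseteq N_S[x]$. It exists by Lemma \ref{lem:critical} if $X$ is critical, and by P6 if $X$ is a single piece.\qedhere
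\end{description}
\end{proof}

\begin{theorem}\label{th:correct}
For every distribution $p$ that satisfies intersection and composition, the algorithm returns a tight and inclusion optimal CG. In particular, if $p$ is faithful to a CG, then the output is triplex equivalent to it.
\end{theorem}

\begin{proof}
Line 6 is well defined because $U_S$ is tight. The graph chosen there is inclusion optimal, since a map with a strictly larger independence model would be tight and have fewer edges. Assume that $H$ is tight and inclusion optimal before line 8. Then, $G$ is tight and is a variant of itself, so line 9 is well defined and produces a tight graph. A map with a strictly larger independence model would have fewer edges and, by Lemma \ref{lem:local}, it would have been a candidate in line 9. The first assertion follows by induction. The second one follows from P2.
\end{proof}

\subsection{Efficiency of the Algorithm}

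We first show that lines 3--9 need no tests besides those in line 2, and we bound their cost. Then, we show that nothing is left for line 6 when $p$ comes from a marginal model.

For $c\in S$, let $d[c]$ consist of $c$ and its dominators in $U_S$. Write $c\Rightarrow w$ if $w\in S\sm d[c]$ and $c\nci_p w|d[c]\sm c$.

\begin{lemma}\label{lem:digraph}
A non-empty set $C\subseteq S$ is detachable if and only if no arc $\Rightarrow$ leaves it. Hence, the atoms are the strongly connected components of $\Rightarrow$ that no arc leaves.
\end{lemma}

\begin{proof}
Let $A=S\sm C$. Detachability says that
\begin{equation}\label{eq:det}
c\ci_p A\sm d[c]\,|\,A\cap d[c]
\end{equation}
for all $c\in C$. Fix $c\in C$ and let $Z=d[c]$. Note that $d[u]\subseteq Z$ for all $u\in Z$. If $C$ is detachable, then weak union and composition give $C\cap Z\ci_p A\sm Z|A\cap Z$. So $c\ci_p A\sm Z|Z\sm c$, and no arc goes from $c$ to $A$.

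Conversely, assume that no arc leaves $C$. We prove \eqref{eq:det} by induction on $|Z|$. Let $J=\{u\in C:d[u]=Z\}$ and $J'=(C\cap Z)\sm J$. Composition gives $u\ci_p A\sm Z|Z\sm u$ for all $u\in J$, so $J\ci_p A\sm Z|J'\cup(A\cap Z)$ by intersection. The induction hypothesis, weak union and composition give $J'\ci_p A\sm Z|A\cap Z$. Contraction yields \eqref{eq:det}.
\end{proof}

\begin{lemma}\label{lem:cost}
Lines 3--9 can be executed with the answers from lines 1--2 alone. Each execution of lines 4--5 takes time $2^{O(\Delta)}n^{O(1)}$, line 6 takes time $2^{\Delta|S|}n^{O(1)}$, and each execution of lines 8--9 takes time $2^{O(\Delta^4)}n^{O(1)}$.
\end{lemma}

\begin{proof}
By composition, line 2 decides every statement $v\ci_p W|Z$ with $Z\subseteq N_V(v)$. All the concentration graphs that arise are subgraphs of $U_V$, by Lemma \ref{lem:tight} and P6. If $U_S\subseteq U_V$, then an edge $x-y$ of $U_V$ within $S$ is absent from $U_S$ exactly when $x\ci_p y|(N_V(x)\cap S)\sm y$, by contraction and intersection. So we can compute these graphs, the sets $K_S(t,P)$, the atoms (Lemma \ref{lem:digraph}) and the sets $P_c$ of a detachable set. We can also check the at most $n2^\Delta$ candidates for (c).

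Let $D$ be critical, let $x$ be as in Lemma \ref{lem:critical}, and let $B=N_S[x]\sm D$. Then, $D$ is the union of the connected components of $U_S-B$ that meet $N_S(x)$. List the sets that arise in this way from some $x$ and some $B$ with $x\in B\subseteq N_S[x]$, and keep those that are eliminable and lose an edge. The critical sets are the minimal sets kept. An eliminable set is quiet exactly when it contains none of them.

The condition for tameness depends only on $t$ and $W=N_S(t)\sm E$. A given $W\subseteq N_S(t)$ arises from some $E$ exactly when the largest eliminable subset of $D\sm(W\cup t)$ contains $N_S(t)\sm W$. So tameness can be checked within the stated time too.

By P3, we can decide in polynomial time whether a CG $F$ with $F^a=U_S$ is a map. By P1--P3, we can decide whether $I(G)\subseteq I(F)$ by checking in $F$ the separations that P3 lists for $G$. For line 6, try the four options (absent, undirected, or directed either way) for each of the at most $\Delta|S|/2$ edges of $U_S$. For line 9, do the same for the $O(\Delta^4)$ edges in the ball of radius three around each node $x$. Each choice prescribes the adjacencies and triplexes inside the ball, and $G$ prescribes all the others. If some CG has them, then P4 finds one. We discard the result unless it is a variant $F$ of $G$ with $I(G)\subseteq I(F)$.
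\end{proof}

We say that $p$ is \emph{faithful to a marginal model} if there is a CG $\Gamma$ over a finite superset of $V$ whose separations within $V$ are exactly the independencies in $p$. Such a $p$ satisfies intersection and composition, by P2. The algorithm has no access to $\Gamma$. For $\emptyset\ne S\subseteq V$, let $\Lambda(S)$ be the intersection of $S$ with the last component of $\Gamma$ that meets $S$.

\begin{lemma}\label{lem:last}
Let $p$ be faithful to a marginal model, and $K=\Lambda(S)$. Then, $K$ is connected in $U_S$, detachable, inert, and of the form $K_S(t,P)$. Moreover, if $t\in K$ is not simplicial in $U_S$, then $K\cap N_S(t)$ contains two non-adjacent nodes, neither of which is independent of $t$ given any set of other nodes of $S$.
\end{lemma}

\begin{proof}
Replace $\Gamma$ by its projection on $an_\Gamma(S)$, and call the nodes outside $S$ hidden. Now, $K$ is a component of $\Gamma$ without children, so it is connected in $U_S$. By P1, two nodes are adjacent in $U_S$ exactly when $\Gamma^a$ joins them by a path whose inner nodes are hidden.

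For $k\in K$, let $R(k)$ consist of the nodes of $S$ that lie in $fa_\Gamma(k)$ or are joined in $\Gamma^a$ to a hidden parent of $k$ by a path whose other nodes are hidden. By P5,
\[
N_S[t]=\bigcup_{k\in ne_\Gamma[t]}R(k)\qquad\text{for all }t\in K.
\]
By concatenating paths, $R(k)\cup R(k')$ is complete in $U_S$ whenever $k'\in ne_\Gamma[k]$. Hence, every node of $R(k)\sm k$ dominates $k$.

Let $u\in R(k)$ and $u'\in R(k')$ be two non-adjacent nodes of $N_S(t)$, with $k,k'\in ne_\Gamma[t]$. By domination, $k$ and $k'$ are distinct and non-adjacent in $U_S$. So both differ from $t$. They are neighbors of $t$ in $\Gamma$, and no set separates them from $t$. This proves the last assertion.

Let $t\in K$, $A=S\sm K$ and $P=R(t)\sm K$. Projecting out $K\sm t$ leaves an induced subgraph of $\Gamma$ in which $t$ has no neighbors. In its augmented graph, every path from $t$ to $A$ first meets $A$ in $P$. So $t\ci_p A\sm P|P$, and $K$ is detachable. The undirected paths within $K$ are $P$-open, so $K=K_S(t,P)$.

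Finally, if a route between two nodes of $A$ enters $K$, then its first node in $K$ is head-no-tail. So a $(Z\sm K)$-open route between them avoids $K$, and it is $Z$-open as well. Thus, $K$ is inert.
\end{proof}

\begin{lemma}\label{lem:progress}
If $p$ is faithful to a marginal model, then some reduction applies to every non-empty $S\subseteq V$.
\end{lemma}

\begin{proof}
Let $K=\Lambda(S)$. For $E\subsetneq K$, we have $\Lambda(S\sm E)=K\sm E$. By Lemma \ref{lem:last} applied to the sets $S\sm E$, every quiet or critical subset of $K$ is tame. So (a) applies if $K$ contains a critical set. Otherwise, the largest eliminable subset $D'$ of $K$ is quiet and tame.

\begin{description}
\item[Case 1] $D'\ne K$. Then, $K\sm D'$ is detachable in $S\sm D'$ by Lemma \ref{lem:last}, and none of its nodes is simplicial in $U_{S\sm D'}=U_S-D'$. So it contains an atom with at least two nodes, and (b) applies.

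\item[Case 2] $D'=K$ and $N_S(K)=\emptyset$. Then, (a) applies.

\item[Case 3] $D'=K$ and some node $x$ is in $N_S(K)$. Let $q\in K$. The subgraph of $U_S$ induced by $K$ is chordal, so it can be reduced to $q$ by deleting simplicial nodes of it. By the last assertion of Lemma \ref{lem:last}, each of them is simplicial in the whole current graph, and no edge is lost because $K$ is quiet. Hence, $K\sm q$ is eliminable. As $K$ is connected, $x$ is adjacent to $q$ by P6. Thus $K\subseteq N_S(x)$, and (c) applies.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{th:fast}
Let $p$ satisfy intersection and composition, and let $\Delta$ be the maximum degree of $U_V$. The algorithm performs at most $2^{\Delta+1}n^2$ independence tests, in two rounds. It runs in time $(2^{O(\Delta^4)}+2^{\Delta k})\,n^{O(1)}$, where $k$ is the number of nodes left in line 6. If $p$ is faithful to a marginal model of an AMP CG, then $k=0$ and the running time is $2^{O(\Delta^4)}n^{O(1)}$.
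\end{theorem}

\begin{proof}
Line 1 performs $n(n-1)/2$ tests, and line 2 at most $2^\Delta n(n-1)$. At most $n$ blocks are removed. The rest follows from Lemmas \ref{lem:cost} and \ref{lem:progress}.
\end{proof}

\subsection{Discussion}

The polynomial bound in Theorem \ref{th:fast} applies to the maximal covariance-concentration graphs of \citet{Pena14}, which are marginal models of AMP CGs. It also applies to DAGs with latent and selection variables. Such a model is represented by an ancestral graph \citep[Theorem 4.18]{RS}, and replacing each bidirected edge by a hidden common parent gives an AMP CG with the same separations over $V$. This solves the problem left open by \citet{Pena15} in the case of a single DAG and bounded $\Delta$. The following example shows that the PC-like algorithm is not even sound for these models.

\begin{example}
Hide $h$ and $h'$ in $a\ra b\la h\ra c\la h'\ra d\la e$, as in \citet{Pena14}. The PC-like algorithm learns the adjacencies of the path $a,b,c,d,e$. A map with these adjacencies needs triplexes at $b$, $c$ and $d$. However, a triplex at $c$ requires $b\ra c$ or $c\la d$, which excludes the triplex at $b$ or at $d$. So its output is not a map.
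\end{example}

The next example shows that tameness cannot be dropped from Lemma \ref{lem:critical}.

\begin{example}
Let $p$ be faithful to the CG with the edges $m\la u\ra r\ra t\la a$, $m-t-m'$ and $m\ra z\la m'$. The set $\{u,t\}$ is critical and loses $a-r$, yet its complement is not ancestral. The set is not tame, because $u$ and $m'$ are the only two non-adjacent nodes in $N_V(t)$ and $t\ci_p u|\{a,r\}$. The algorithm may eliminate the critical set $\{z\}$ instead.
\end{example}

The factor $2^\Delta$ in the number of tests cannot be avoided, by an argument of \citet{ZSU}. Take $n=\Delta+1$. For any two nodes $x$ and $y$ and any set $Z$ of other nodes, order the nodes as $Z,x,y$ followed by the rest, and delete $x\ra y$ from the complete DAG. The result has $x\ci y|Z$ as its only separation. So a correct deterministic algorithm must perform all these $\binom{n}{2}2^{\Delta-1}$ tests before it returns the complete graph. For $n=\Delta+1$, our number of tests is thus optimal up to a constant factor. We have not tried to optimize the exponent $\Delta^4$ in the running time.

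One question remains open. For a distribution that satisfies intersection and composition but is not faithful to a marginal model, we have no bound on $k$, because all the critical sets might fail to be tame. The output is still inclusion optimal and the number of tests is unchanged, but line 6 may take exponential time. We do not know whether time $f(\Delta)n^{O(1)}$ is attainable for all such distributions.

\end{document}
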